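# How Long Must a Panel Be to Certify a Latent Substitute? The Exact Exponent in the Markov Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Causal Dynamic Variational Autoencoder replaces unobserved adjustment variables by a latent substitute, justified by a conditional Markov model of arbitrary order $p$. We determine the worst-case cost of that order. Our target is the *oracle gap*: the mean squared error in treatment effects caused by not observing the adjustment variables. We study time-homogeneous models without covariates that forget their initial state within $p^2$ steps. Responses lie in $[0,1]$, with conditional densities between constants $0<A<1<B$.

We construct two such models with exactly the same observed law over exponentially many periods. In one, the treatment effect vanishes with probability 99%. In the other, it has constant size with probability 99% and is almost unpredictable from the history. We then find the exponential rate at which longer panels remove this ambiguity. The worst-case ambiguity stays bounded away from zero up to length $B^{\gamma p/2}$ for every $\gamma<1$, and is exponentially small for every $\gamma>1$. Past a second threshold, $(B/A)^{p/2}$, it is superexponentially small. All results concern identification from an infinite population.

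## 1 Introduction

Individuals with the same recorded history can respond differently to a treatment because of traits that nobody measured. *Longitudinal data* offer a remedy: a static trait acts at every time step, so repeated responses carry information about it.

**Latent Substitutes and Existing Guarantees.** El Bouchattaoui et al. (2025) develop this idea for *adjustment variables*, which affect responses but not treatment assignment. Their model, CDVAE, learns a substitute under which the responses follow a conditional Markov model of order $p$, written CMM($p$). They use it to estimate the *Augmented Conditional Average Treatment Effect* (ACATE).

Their validity results (Theorem 4, Corollary 5 and Theorem 6) allow any finite order and state no quantitative requirement on the panel length $T$. In their experiments, learned substitutes perform nearly as well as an oracle that sees the adjustment variables.

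**Our Focus.** Outside a simulation there is no oracle to compare against. A fitted model can still report its own distance from the oracle, namely its average posterior variance of the ACATE. We ask when this report can be trusted, granting infinitely many individuals, exact inference and a perfect fit.

**Our Approach.** We place the treatment effect at the leaves of an individual-specific tree of recent responses. Rare changes to the branch probabilities cancel every trace of the effect in the observed law. Each level of the tree multiplies the length of exact agreement by almost $\sqrt B$. For the converse, we recover the oracle gap from a Chebyshev polynomial in the probability of returning to a given history.

**Contributions.** For the class defined in Assumption 1:

1. We construct observationally equivalent models whose oracle gaps are nearly zero and nearly the full squared effect size, over exponentially long panels (§4.1).
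2. We determine the exact exponent of the worst-case ambiguity at $T=\lceil\exp(\alpha p)\rceil$, for every $\alpha>0$ except one transition point (§4.2).

## 2 Related Work

**Validity of Substitutes.** D'Amour (2019) showed that a latent factorization of multiple treatments need not identify causal effects. That obstruction involves hidden confounding, whereas ours occurs in randomized trials. Lan, Kallus and Chou (2026) identify effects within finitely many latent classes, assuming that the class suffices for the effect and that a rank condition holds.

**Identification from Panels.** Finite mixtures of Markov chains are identified from short panels under rank-type conditions (Kasahara and Shimotsu, 2009; Higgins and Jochmans, 2023). For $K$ binary first-order chains, Browning and Carro (2011) use $2K$ waves. With unrestricted heterogeneity, Chernozhukov et al. (2013) bound how fast identified sets shrink with $T$. Tian, Kong and Valiant (2017) obtain the rate $1/T$ for a population of coins.

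The closest result we know on the Markov order is due to Skórski (2026). He finds the sharp exponential cost of learning one binary source of bounded bias from one trajectory. That cost comes from sampling noise. Our lower bound must survive infinitely many trajectories, so it needs exact equality of laws. We know of no earlier determination of the exponent in this setting.

**Polynomial Methods.** We use the duality between moment matching and polynomial approximation, as in Wu and Yang (2019). Lemma 8 is a quantitative dual form of the theorem of Lorentz (1977) on incomplete polynomials; see also Kemperman and Lorentz (1979). We include a proof. Our recursion resembles the composition of dual polynomials (Bun and Thaler, 2013), and it uses the limited-independence construction of Joffe (1974). The convexity step in our upper bound parallels Skórski's majorization by independent coins.

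## 3 Problem Definition

An individual has a static latent variable $U$, treatments $W_t\in\{0,1\}$ and responses $Y_t\in[0,1]$. Set $Y_t=1$ for $t\le0$. Write $S_t=(Y_{t-p},\dots,Y_{t-1})$ for the state and $H_t=(W_{<t},Y_{<t})$ for the history.

Fix $0<A<1<B$. For each $p$, fix any measurable propensity $e:[0,1]^p\to(0,1)$.

**Assumption 1 (Regular CMM($p$)).** A model consists of a law for $U$ and jointly measurable densities $q_u(y\mid s,w)$ satisfying:

1. **Assignment.** Given $(H_t,U)$, the treatment $W_t$ is Bernoulli with mean $e(S_t)$.
2. **Responses.** Given $(H_t,W_t,U)$, the potential outcome $Y_t(w)$ has density $q_U(\cdot\mid S_t,w)$, and $Y_t=Y_t(W_t)$.
3. **Bounded densities.** $A\le q_u(y\mid s,w)\le B$.
4. **Fading memory.** The transition kernel $P_u$ of $(S_t)$ given $U=u$ satisfies $\mathrm{TV}\big(P_u^{p^2}(s,\cdot),P_u^{p^2}(s',\cdot)\big)\le\frac12$ for all $u,s,s'$.

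We call this class $\mathcal M_p$.

**Remark 2.** Consistency, overlap and sequential ignorability hold throughout $\mathcal M_p$. For $e\equiv\frac12$, each model is a randomized trial satisfying the CMM($p$) factorization of El Bouchattaoui et al. Our lower bounds therefore apply to their larger class.

The ACATE and the **oracle gap** of a model $M$ are
$$
\tau_u(s)=\int_0^1y\,\{q_u(y\mid s,1)-q_u(y\mid s,0)\}\,dy,\qquad
G_T(M)=\mathbb E\,\mathrm{Var}\big(\tau_U(S_T)\mid H_T\big).
$$
The gap is the smallest mean squared error (PEHE), against the true ACATE, of any predictor based on $H_T$. This includes predictors that first infer a substitute from $H_T$. An oracle that knows the model and $U$ has error zero.

Two models are *$T$-equivalent* if they give the same law to $(W_t,Y_t)_{t\le T}$. We have
$$
G_T=V_T-\mathbb E\big[\mathbb E(\tau_U(S_T)\mid H_T)^2\big],\qquad V_T:=\mathbb E\,\tau_U(S_T)^2. \tag{1}
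$$
The inner expectation is the ordinary conditional effect, $\mathbb E(Y_T\mid H_T,W_T=1)-\mathbb E(Y_T\mid H_T,W_T=0)$. Equivalent models therefore share the subtracted term.

> **Inference Problem.** If a substitute reproduces the observed law exactly, how wrong can its oracle gap be? We seek
> $$\Delta_p(T)=\sup\big\{|G_T(M)-G_T(M')|:\ M,M'\in\mathcal M_p\text{ are }T\text{-equivalent}\big\}.$$

## 4 The Cost of the Markov Order

Proofs are in Appendix A. Throughout, $\eta=\min(1-A,B-1)$.

### 4.1 Can a Perfectly Fitting Substitute Miss Almost All Heterogeneity?

**Theorem 3 (Exactly Hidden Heterogeneity).** For every $\varepsilon\in(0,1)$ there is $c=c(A,B,\varepsilon)>0$ with the following property. Fix $x>0$, let $p\ge p_0(x)$, and let $L,T$ be integers with
$$
1\le L<p<T\le cB^{L/2}.
$$
Put $\lambda=x/p$, $\omega=(1-\lambda)^L-(1-\lambda)^p$ and $h=\eta(1-\lambda)^2/4$. There are $T$-equivalent models $M^+,M^-\in\mathcal M_p$, with finitely many latent values and ACATEs in $\{0,\pm h\}$, such that
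$$
\begin{aligned}
\mathbb P^-\big(\tau_U(S_T)\ne0\big)&\le\varepsilon\omega, & G_T(M^-)&\le\varepsilon\omega h^2,\\
\mathbb P^+\big(\tau_U(S_T)\ne0\big)&\ge(1-\varepsilon)\omega, & G_T(M^+)&\ge(1-\varepsilon)\omega h^2.
\end{aligned}
$$

The depth $L$ trades the panel length against the fraction $\omega$ of histories that can carry an effect.

**Corollary 4 (Exponentially Long Ambiguity).**

(a) For every $\varepsilon\in(0,1)$ there is $c'>0$ such that the following holds for large $p$ and $p<T\le\exp(c'p)$. There are two $T$-equivalent models in $\mathcal M_p$ and a number $h\ge\eta/5$ for which:

- in the first, the ACATE is zero with probability at least $1-\varepsilon$, and $G_T\le\varepsilon h^2$;
- in the second, it is $\pm h$ with probability at least $1-\varepsilon$, and $G_T\ge(1-\varepsilon)h^2$.

(b) For every $\gamma\in(0,1)$ there is $c''>0$ such that $\Delta_p(T)\ge c''$ for large $p$ and $p<T\le B^{\gamma p/2}$.

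Suppose the second model in (a) generates the data. The first then maximizes the population likelihood and cannot be distinguished from the truth by any test. It reports near-oracle performance. Yet every predictor based on the history does almost as badly as predicting zero.

### 4.2 How Fast Does the Ambiguity Disappear?

Let $\mathrm{kl}(r\|\pi)=r\log\frac r\pi+(1-r)\log\frac{1-r}{1-\pi}$, and set
$$
\kappa=\log\frac BA,\qquad f_a=\frac{B-1}{B-a},\qquad \pi_a=af_a\qquad(A\le a<1).
$$
A density on $[0,1]$ with values $a$ and $B$ takes its low value on a set of length $f_a$ and probability $\pi_a$. In particular, $1-\pi_a=B(1-f_a)$.

**Theorem 5 (Exact Exponent).** For $\alpha>0$ with $\alpha\ne\kappa/2$,
$$
\lim_{p\to\infty}-\frac1p\log\Delta_p\big(\lceil\exp(\alpha p)\rceil\big)=
\begin{cases}
0, & 2\alpha\le\log B,\\
2\alpha-\log B, & \log B\le2\alpha\le f_A\kappa,\\
\mathrm{kl}(2\alpha/\kappa\,\|\,\pi_A), & f_A\kappa\le2\alpha<\kappa,\\
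+\infty, & 2\alpha>\kappa.
\end{cases}
$$

For example, take $A=\frac12$, $B=2$ and $T=\lceil2^{rp}\rceil$.

| Panel length | $\Delta_p(T)$, up to factors $\exp(o(p))$ |
|---|---|
| $0<r\le1/2$ | $1$ |
| $1/2\le r\le2/3$ | $2^p/T^2$ |
| $2/3\le r<1$ | $\exp\{-p\,\mathrm{kl}(r\Vert1/3)\}$ |
| $r>1$ | smaller than every exponential |

> **Intuition.** A squared effect becomes visible when an individual returns to the same state. The observed law therefore carries an extra factor of that individual's state density, which can be as large as $B^p$. Polynomials of degree $T$ can divide out this factor only where it exceeds about $B^p/T^2$. The exponent in Theorem 5 measures how much probability can lie below that level.

### 4.3 Construction of the Equivalent Models

**Step 1: From Panels to Blocks.** Fix an integer $J\ge1$. A *block of depth $\ell$* consists of two step functions on $[0,1]^\ell$:

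- a density $g$ whose successive conditional densities lie in $[A,B]$;
- a label $\theta$ with values in $\{0\}\cup\{\pm1\}^J$.

At depth zero, $g=1$ and $\theta$ is a single vector. For $\Lambda\subseteq\{1,\dots,J\}$, write $\theta^\Lambda=\prod_{i\in\Lambda}\theta_i$, with $\theta^\emptyset=1$.

A *pair* consists of two finitely supported laws $\Pi^+,\Pi^-$ on blocks of the same depth. It is *$d$-matched* if
$$
\mathbb E\prod_{i=1}^m g(z^i)\,\theta^{\Lambda_i}(z^i) \tag{2}
$$
is the same under both laws, for all $m\le d$, all points $z^i$ and all sets $\Lambda_i$. Its *contrast* is
$$
\rho=\rho^+-\rho^-,\qquad \rho^\pm=\mathbb E_{\Pi^\pm}\int g\,\mathbf 1\{\theta\ne0\}.
$$
No constant below depends on $J$.

**Lemma 6 (Embedding).** Fix $x>0$, let $p\ge p_0(x)$ and $1\le L<p<T$, and define $\lambda,\omega,h$ as in Theorem 3. A $T$-matched pair of depth $L$ with $J=p-L$ yields $T$-equivalent models $M^\pm\in\mathcal M_p$ with finitely many latent values. Their ACATEs lie in $\{0,\pm h\}$, and
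$$
\mathbb P^\pm\big(\tau_U(S_T)\neq0\big)=\omega\rho^\pm,\qquad G_T(M^+)-G_T(M^-)=\rho\,\omega h^2.
$$

**Step 2: Matching a Fixed Number of Moments.**

**Lemma 7 (Seed).** For every integer $D\ge1$ and $\varepsilon>0$, there is a $D$-matched pair of some depth $\ell_0(A,B,D,\varepsilon)$ with contrast at least $1-\varepsilon$.

**Step 3: Multiplying the Number of Matched Moments.** Define
$$
n(d,a)=\big\lfloor\sqrt{B/a}\,(d-\sqrt d)\big\rfloor.
$$
The next two lemmas hold for integers $d\ge D_0(A,B)$.

**Lemma 8 (Rare Cancellation).** For $a\in[A,1]$, there is a finitely supported random pair $(X,\sigma)\in[a,B]\times\{\pm1\}$ with
$$
\mathbb P\big((X,\sigma)\ne(a,1)\big)\le d^{-3},\qquad \mathbb E[\sigma X^k]=0\quad\text{for }d\le k\le n(d,a).
$$

**Lemma 9 (Amplification).** Let $A\le a\le1-d^{-1/2}$ and $n=n(d,a)$. Suppose that at depth $\ell$ there are a $d$-matched pair of contrast $\rho_1\ge0$ and an $n$-matched pair of contrast $\rho_2\ge0$. Then at depth $\ell+1$ there is an $n$-matched pair of contrast at least
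$$
(1-1/d)\,\{\pi_a\rho_1+(1-\pi_a)\rho_2\}.
$$

> **Intuition.** A branch visited at most $d$ times reveals nothing about which law produced it. A branch visited $k>d$ times contributes the $k$th power of its density to the likelihood. We give a few branches a larger density and draw their continuations from the opposite law. They barely change the contrast, but after $k$th powers are taken they cancel the ordinary branches exactly.

### 4.4 A Matching Upper Bound

**Proposition 10 (Identification Bound).** Let $d,k\ge1$ be integers with $2^k\ge12d^2$ and $T\ge(d+1)(kp^2+p+1)$. For all $\delta\in(0,1)$ and $\zeta\ge1$,
$$
\Delta_p(T)\le2\delta^\zeta\{1-\pi_A+\pi_A\exp(\kappa\zeta)\}^p+4\exp(-2d\sqrt\delta)+C_0B^pd^62^{-k},
$$
where $C_0$ is an absolute constant.

## 5 Discussion

**Consequences for CDVAE.** The regression formula for the ACATE in Corollary 5 of El Bouchattaoui et al. holds within each of our two models. It does not make them agree.

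Consider any 95% confidence interval for $G_T$ that is valid over $\mathcal M_p$. Under the common law of our two models, it contains both oracle gaps with probability at least 90%, whatever the number of individuals. A different training loss or a residual diagnostic cannot change this. A Gaussian mixture prior does not exclude the example either, unless the decoder is restricted, because every finite latent variable is a function of such a latent.

**On the Scope of the Results.** Our examples use many latent values and rough dependence on past responses. They do not contradict the reported experiments, whose generating models have much more structure.

The upper bound assumes time homogeneity, fading memory and no covariates. It makes no finite-sample claim. We do not determine subexponential factors, the boundary case $2\alpha=\kappa$, or the exponent for binary responses.

**Conclusion.** In the regular class $\mathcal M_p$, a perfect fit does eventually certify the oracle gap of a substitute. The threshold for the worst-case error to vanish is $T=B^{p/2+o(p)}$. A guarantee for panels of polynomial length $T>p$ needs further restrictions on the latent variable or on the response model.

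## Appendix A Proofs

### A.1 Embedding Blocks in a Panel

**Proof of Lemma 6.** In $M^\pm$, the latent variable is a block $u=(g,\theta)$ drawn from $\Pi^\pm$. Call a response $y<\lambda$ a *marker*. Rescale every other response to $z=(y-\lambda)/(1-\lambda)$.

Set $q_u(y\mid s,w)=1$ if $y$ is a marker or if $s$ contains no marker. Otherwise the last marker in $s$ is followed by $i\in\{0,\dots,p-1\}$ responses, with rescaled values $z_1,\dots,z_i$. Call $i$ the *age*, and set
$$
q_u(y\mid s,w)=\begin{cases}
g(z\mid z_1,\dots,z_i), & i<L,\\
1+\eta w\,\theta_{i-L+1}(z_1,\dots,z_L)\,\mathrm{sgn}(z-\tfrac12), & L\le i<p.
\end{cases}
$$
These densities integrate to one and lie in $[A,B]$. At each step a marker has probability $\lambda$, whatever the past, the treatment and $u$.

*Fading memory.* From any state, the next $p$ responses contain no marker with probability $(1-\lambda)^p$. From a state without a marker, the $p$-step density equals one on $[\lambda,1]^p$. Hence the laws $P_u^{2p}(s,\cdot)$ share a component of mass $(1-\lambda)^{2p}$, which tends to $\exp(-2x)$. After $p^2$ steps the total variation distance is at most $\{1-(1-\lambda)^{2p}\}^{\lfloor p/2\rfloor}$. This is at most $\frac12$ for $p\ge p_0(x)$.

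*Equivalence.* Fix a trajectory of length $T$. Its treatment probabilities do not depend on $u$. Split its responses into episodes, one following each marker. There are at most $T$ episodes.

An episode with fewer than $L$ responses contributes a marginal of $g$ to the likelihood, that is, an integral of $g\theta^\emptyset$. Any other episode contributes a linear combination of terms $g(z)\theta^\Lambda(z)$, with coefficients independent of $u$. The likelihood averaged over $u$ is thus a linear combination of integrals of moments (2) with $m\le T$. It is the same in both models.

*Effects.* At age $i\ge L$, the ACATE is
$$
\eta\,\theta_{i-L+1}\,(1-\lambda)^2\int_0^1z\,\mathrm{sgn}(z-\tfrac12)\,dz=h\,\theta_{i-L+1}.
$$
At all other states it is zero. Since $T>p$, the state $S_T$ has age $i$ with probability $\lambda(1-\lambda)^i$, independently of $U$. These probabilities sum to $\omega$ over $L\le i<p$.

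Given such an age and $U$, the vector $(z_1,\dots,z_L)$ has density $g$. So the ACATE is nonzero with probability $\omega\rho^\pm$, and $V_T(M^\pm)=\omega h^2\rho^\pm$. Equation (1) finishes the proof. ∎

### A.2 Matching and Amplifying Moments

**Proof of Lemma 7.** At depth zero, let $\theta$ be uniform on $\{\pm1\}^J$ under $\Pi^+$ and zero under $\Pi^-$. This pair is 1-matched with contrast one. It suffices to turn any $d$-matched pair into a $(d+1)$-matched pair while losing an arbitrarily small fraction of the contrast.

Let
$$
R=\tfrac12\{(1+\eta)^{d+1}+(1-\eta)^{d+1}\}>1,\qquad \beta=(1+R^r)^{-1}.
$$
Prefix $r$ new coordinates, and halve each of them to divide $[0,1]^r$ into $2^r$ cubes. For $b\in\{\pm1\}$, define the new law of sign $b$ as follows.

- With probability $1-\beta$, give the prefix the uniform density. Attach to each cube an independent block drawn from $\Pi^b$.
- With probability $\beta$, give the prefix a product density. Each factor is $1+\eta$ on one half and $1-\eta$ on the other, with the heavy halves chosen by independent fair coins. Attach independent blocks drawn from $\Pi^{-b}$.

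Consider (2) with at most $d+1$ points. If each cube contains at most $d$ of their prefixes, then every attached block contributes a matched moment. The result does not depend on $b$.

Otherwise all $d+1$ prefixes lie in one cube. Let $m^\pm$ be the corresponding moments of the attached block. The new moment is
$$
(1-\beta)m^b+\beta R^rm^{-b}=(1-\beta)(m^++m^-),
$$
which again does not depend on $b$. The contrast is multiplied by $1-2\beta$, which tends to one as $r\to\infty$. ∎

**Proof of Lemma 8.** Write $b=B/a\in[B,B/A]$, $n=n(d,a)$, $\vartheta=d/n$ and $x_0=b\vartheta^2$. For large $d$, uniformly in $a$,
$$
\vartheta^{-2}-1\ge(B-1)/2,\qquad 1+2d^{-1/2}\le x_0<b.
$$
Let $Q$ lie in the span of $x^d,\dots,x^n$, and let $\|Q\|$ be its maximum modulus on $[x_0,b]$. Consider the rational function
$$
\Phi(v)=\Big(\frac{1-v}{1+v}\Big)^n\Big(\frac{\vartheta+v}{\vartheta-v}\Big)^dQ\Big(\frac{x_0-bv^2}{1-v^2}\Big).
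$$
The singularity at $v=1$ is removable because $\deg Q\le n$. The one at $v=\vartheta$ is removable because $x^d$ divides $Q$. So $\Phi$ has no pole in the closed right half-plane or at infinity.

On the imaginary axis, both prefactors have modulus one and the argument of $Q$ lies in $[x_0,b]$. The maximum principle gives $|\Phi|\le\|Q\|$ on the half-plane.

Take $v=\sqrt{(x_0-1)/(b-1)}$, which lies in $(0,\vartheta)$. The argument of $Q$ is then $1$. Hence $|Q(1)|\le\exp(E)\|Q\|$, where
$$
E=2n\,\mathrm{artanh}\,v-2d\,\mathrm{artanh}(v/\vartheta)
=-2n\sum_{i\ge1}\frac{v^{2i+1}}{2i+1}(\vartheta^{-2i}-1)\le-c_1d^{1/4}.
$$
The last inequality keeps the term $i=1$ and uses $v^2\ge2d^{-1/2}/(B/A-1)$. The constant $c_1>0$ depends only on $A$ and $B$. Thus $|Q(1)|\le d^{-3}\|Q\|$ for large $d$.

By the Hahn–Banach and Carathéodory theorems, there are finitely many points $x_i\in[x_0,b]$ and real weights $w_i$ with
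$$
\sum_i|w_i|\le d^{-3},\qquad \sum_iw_ix_i^k=1\quad(d\le k\le n).
$$
Put mass $1$ at $(a,1)$ and mass $|w_i|$ at $(ax_i,-\mathrm{sgn}\,w_i)$, and normalize. Then $\mathbb E[\sigma X^k]$ is proportional to $1-\sum_iw_ix_i^k=0$. ∎

**Proof of Lemma 9.** Independent branch densities could violate the density bounds after normalization. We therefore use $n$-wise independent ones.

*Branch densities.* Choose a prime $N>\max(n,d^3)$ and a uniformly random monic polynomial $Q$ of degree $n$ over $\mathbb F_N$. View $Q(1),\dots,Q(N)$ as elements of $\{0,\dots,N-1\}$. They are uniform and $n$-wise independent, and no value occurs more than $n$ times.

With independent uniform variables $v_j\in[0,1)$, set $\xi_j=(Q(j)+v_j)/N$. The $\xi_j$ are uniform on $[0,1)$ and $n$-wise independent. In every realization, at most $2nNd^{-3}$ of them are below $d^{-3}$.

Let $(X_j,\sigma_j)$ be a function of $\xi_j$ that has the law in Lemma 8 and equals $(a,1)$ whenever $\xi_j\ge d^{-3}$. The average $\bar X$ of $X_1,\dots,X_N$ then satisfies $0\le\bar X-a\le2nBd^{-3}$.

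Divide $[0,f_a)$ into $N$ equal intervals, and give the new first coordinate density $X_j$ on interval $j$. On $[f_a,1]$, called interval $0$, give it the normalizing density
$$
X_0=\frac{1-f_a\bar X}{1-f_a}=B-\frac{f_a(\bar X-a)}{1-f_a}.
$$
We have $1-f_a\ge d^{-1/2}/B$ and $n\le\sqrt{B/A}\,d$. For large $d$ it follows that
$$
B\ge X_0\ge B(1-2nBd^{-5/2})\ge B(1-1/d)\ge A.
$$

Let $\Pi_1^\pm$ and $\Pi_2^\pm$ be the two given pairs. In the new law of sign $b$, attach a block from $\Pi_1^{b\sigma_j}$ to each interval $j\ge1$, and a block from $\Pi_2^b$ to interval $0$. Draw these blocks independently given the $(X_j,\sigma_j)$.

*Matching.* Consider (2) with at most $n$ points, of which $n_j$ begin in interval $j$. Given all $(X_j,\sigma_j)$, the moment has the form
$$
m_0X_0^{n_0}\prod_{j\ge1}X_j^{n_j}(m_j+b\sigma_j\delta_j).
$$
The constants $m_j,\delta_j$ do not depend on $b$. For $m_0$ this holds because the second pair is $n$-matched. Also $\delta_j=0$ unless $n_j>d$, because the first pair is $d$-matched.

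Expand the product, using that $X_0$ is affine in $X_1,\dots,X_N$. Every term has total degree at most $n$ in these variables, and a sign $\sigma_j$ appears only alongside a positive power of $X_j$. Each term thus involves at most $n$ indices, and its expectation factorizes.

Any term containing $b$ has a factor $\sigma_jX_j^k$ with $d<k\le n$. Its expectation is zero by Lemma 8. So the new pair is $n$-matched.

*Contrast.* The new contrast is
$$
f_a\,\mathbb E[\sigma X]\,\rho_1+(1-f_a)\,\mathbb E[X_0]\,\rho_2.
$$
Here $\mathbb E[\sigma X]\ge a-2Bd^{-3}\ge a(1-1/d)$ and $\mathbb E[X_0]\ge B(1-1/d)$. The identities $af_a=\pi_a$ and $B(1-f_a)=1-\pi_a$ give the claim. ∎

### A.3 Lower Bounds

We first record a growth estimate. Let $d_0=D$ and $d_{i+1}=n(d_i,a_i)$, with $a_i\in[A,1]$. For $D$ large in terms of $A$ and $B$,
$$
d_{i+1}\ge\sqrt{B/a_i}\;d_i\,(1-2d_i^{-1/2})\ge B^{1/4}d_i.
$$
Consequently,
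$$
\sum_id_i^{-1/2}\le\frac{D^{-1/2}}{1-B^{-1/8}}\le\frac14,\qquad
d_k\ge\frac D2\prod_{i<k}\sqrt{B/a_i}\ge\prod_{i<k}\sqrt{B/a_i}. \tag{3}
$$
We also use two simple constructions. The *null pair* has $g=1$ and $\theta=0$ under both laws. It is matched to every order and has contrast zero. *Padding* prefixes a uniform coordinate that the block ignores. It preserves matching and contrast.

**Proof of Theorem 3.** Take a $D$-matched pair of depth $\ell_0$ and contrast at least $1-\varepsilon/2$ from Lemma 7. Apply Lemma 9 repeatedly, with $a_i=1-d_i^{-1/2}$ and the null pair as second pair.

Step $i$ multiplies the contrast by at least $(1-1/d_i)\pi_{a_i}$, and
$$
1-\pi_{a_i}=\frac{B(1-a_i)}{B-a_i}\le\frac{B}{B-1}\,d_i^{-1/2}.
$$
By (3), we can choose $D=D(A,B,\varepsilon)$ so that the contrast never falls below $1-\varepsilon$. At depth $L\ge\ell_0$, the pair is matched to order at least $B^{(L-\ell_0)/2}$.

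Set $c=B^{-\ell_0/2}$. The hypothesis on $T$ forces $L\ge\ell_0$, so Lemma 6 applies. Since $\rho^\pm\in[0,1]$, we have $\rho^-\le\varepsilon$ and $\rho^+\ge1-\varepsilon$. This gives the two probability bounds. Finally,
$$
G_T(M^-)\le V_T(M^-)\le\varepsilon\omega h^2,\qquad G_T(M^+)\ge G_T(M^+)-G_T(M^-)\ge(1-\varepsilon)\omega h^2.\qquad∎
$$

**Proof of Corollary 4.** If $L=\lfloor\gamma'p\rfloor$ with $\gamma'\in(0,1)$, then $\omega\to\exp(-\gamma'x)-\exp(-x)>0$ and $h\to\eta/4$.

For (a), choose $x$ large and then $\gamma'$ small, so that the limit of $\omega$ exceeds $1-\varepsilon/2$. Apply Theorem 3 with $\varepsilon/2$, and take $c'=(\gamma'\log B)/4$. For (b), take $x=1$, $\gamma'\in(\gamma,1)$ and $\varepsilon=\frac14$. ∎

**Proof of Theorem 5, lower bound on $\Delta_p$.** Let $T=\lceil\exp(\alpha p)\rceil$. We show that for $a\in[A,1)$ and $r\in(0,1)$,
$$
r\log(B/a)\ge2\alpha\quad\Longrightarrow\quad\liminf_{p\to\infty}\tfrac1p\log\Delta_p(T)\ge-\mathrm{kl}(r\|\pi_a). \tag{4}
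$$
By continuity in $r$, we may assume that the inequality on the left is strict.

Fix $D$ large enough for (3) and Lemma 9, and such that $a\le1-D^{-1/2}$. Define $d_k$ using $a_i=a$. Take a $D$-matched seed of depth $\ell_0$ and contrast at least $\frac12$. We claim that for all $j,k\ge0$ there is a $d_k$-matched pair of depth $\ell_0+j$ with contrast at least
$$
\tfrac12(1-1/D)^j\;\mathbb P\{\mathrm{Bin}(j,\pi_a)\ge k\}.
$$
For $k=0$, pad the seed. For $j=0<k$, use the null pair. For $k\ge1$, obtain the pair indexed by $(j+1,k)$ by applying Lemma 9 to those indexed by $(j,k-1)$ and $(j,k)$. The recursion for binomial tails proves the claim.

Now take $L=p-1$, $j=L-\ell_0$, $k=\lceil rj\rceil$ and $x=1$. By (3), $d_k\ge(B/a)^{k/2}\ge T$ for large $p$. Also $\omega\ge1/(3p)$ and $h\to\eta/4$. Lemma 6 and Stirling's formula give
$$
\Delta_p(T)\ge(1-1/D)^p\exp\{-p\,\mathrm{kl}(r\|\pi_a)-o(p)\}.
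$$
Letting $p\to\infty$ and then $D\to\infty$ proves (4).

It remains to choose $a$ and $r$. We use the identity
$$
\mathrm{kl}(f_a\|\pi_a)=f_a\log(B/a)-\log B\ge0,
$$
whose value tends to zero as $a\uparrow1$.

- If $2\alpha\le\log B$, take $r=f_a$ and let $a\uparrow1$. The exponent is $0$.
- If $\log B<2\alpha\le f_A\kappa$, continuity gives $a\in[A,1)$ with $f_a\log(B/a)=2\alpha$. Taking $r=f_a$ gives $2\alpha-\log B$.
- If $f_A\kappa\le2\alpha<\kappa$, take $a=A$ and $r=2\alpha/\kappa$.

No lower bound is needed when $2\alpha>\kappa$. ∎

### A.4 Upper Bounds

**Proof of Proposition 10.** By (1), it suffices to approximate $V_T$ by a functional of the observed law.

*Part 1: An observable quantity.* The score
$$
\Gamma_t=Y_t\Big(\frac{W_t}{e(S_t)}-\frac{1-W_t}{1-e(S_t)}\Big)
$$
satisfies $\mathbb E(\Gamma_t\mid H_t,U)=\tau_U(S_t)$ and $\mathbb E(|\Gamma_t|\mid H_t,U)\le2$.

Partition $[0,1]^p$ into dyadic cubes of equal volume $v$. Fix $u$ and a cube $C$. On bounded measurable complex functions with the supremum norm, define
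$$
(N\varphi)(s)=\frac1{B^pv}\,\mathbb E\big[\mathbf 1\{S_{p+1}\in C\}\,\varphi(S_{p+2})\mid S_1=s,U=u\big].
$$
Define $N'$ in the same way, with the extra factor $\Gamma_{p+1}$ inside the expectation. Every $p$-step density is at most $B^p$, so $\|N\|\le1$ and $\|N'\|\le2$. Put
$$
K=P_u^{kp^2}N,\qquad K'=P_u^{kp^2}N'.
$$

Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and set
$$
F(x)=\mathsf T_d\Big(\frac{1+\delta-2x}{1-\delta}\Big)\Big/\mathsf T_d\Big(\frac{1+\delta}{1-\delta}\Big),\qquad Q(x)=\frac{1-F(x)}x.
$$
Then $F(0)=1$, so $Q$ is a polynomial of degree $d-1$. We have $|F|\le1$ on $[0,1]$ and $|F|\le2\exp(-2d\sqrt\delta)$ on $[\delta,1]$. Define
$$
\Psi=\sum_CB^pv\;\mathbb E_U\big[\big((K')^2Q(K)\mathbf 1\big)(S_1)\big].
$$
Each operator spans $kp^2+p+1$ time steps, and each monomial contains at most $d+1$ operators. By the Markov property given $U$, $\Psi$ is the expectation of an integrable function of $(W_t,Y_t)_{t\le T}$. This function does not depend on the model. Equivalent models therefore have the same $\Psi$.

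*Part 2: Reduction to scalars.* Given $U=u$, let $\nu$ be the law of $S_{T-p}$ and $\mu=\nu P_u^p$ the law of $S_T$. Define the rank-one operators
$$
K_0\varphi=\nu(N\varphi)\mathbf 1,\qquad K_0'\varphi=\nu(N'\varphi)\mathbf 1.
$$
Since $T-p-1\ge kp^2$, the law $\nu$ is a mixture of the laws $P_u^{kp^2}(s,\cdot)$. Iterating the fading-memory assumption gives $\mathrm{TV}(P_u^{kp^2}(s,\cdot),\nu)\le2^{-k}$. Hence
$$
\|K-K_0\|\le2^{1-k}\le\frac1{6d^2},\qquad\|K'-K_0'\|\le2^{2-k}.
$$

Let $x_C=\mu(C)/(B^pv)\in(0,1]$, and let $\bar\tau_C$ be the $\mu$-average of $\tau_u$ on $C$. Then $K_0=x_C\mathcal P$ for a norm-one projection $\mathcal P$ onto the constants, and $K_0'\mathbf 1=x_C\bar\tau_C\mathbf 1$. Therefore
$$
B^pv\,(K_0')^2Q(K_0)\mathbf 1=\mu(C)\,\bar\tau_C^2\,\{1-F(x_C)\}\,\mathbf 1. \tag{5}
$$

The coefficients of $Q$ can be exponentially large, so we compare $Q(K)$ and $Q(K_0)$ through resolvents. If $z$ is at distance at least $d^{-2}$ from $[0,1]$, then
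$$
(z-K_0)^{-1}=\frac{\mathcal P}{z-x_C}+\frac{\mathrm{Id}-\mathcal P}z
$$
has norm at most $3d^2$. By a Neumann series, $(z-K)^{-1}$ exists and has norm at most $6d^2$. The two resolvents differ by at most $36d^42^{-k}$.

Markov's inequality states that differentiation multiplies the maximum modulus on $[0,1]$ of a polynomial of degree at most $d$ by at most $2d^2$. Applied to $F$, it gives $|Q|\le2d^2$ on $[0,1]$. Applied repeatedly in the Taylor series of $Q$, it gives $|Q|\le2\exp(2)d^2$ within distance $d^{-2}$ of $[0,1]$.

Cauchy's formula on the boundary of that neighbourhood, whose length is at most $9$, now gives
$$
\|Q(K)-Q(K_0)\|=O(d^62^{-k}).
$$
Also $Q(K_0)=Q(x_C)\mathcal P+Q(0)(\mathrm{Id}-\mathcal P)$ has norm at most $6d^2$, and $\|K'\|,\|K_0'\|\le2$. Thus
$$
\|(K')^2Q(K)-(K_0')^2Q(K_0)\|=O(d^62^{-k}),
$$
with an absolute constant. Summing (5) over cubes, and using $|\bar\tau_C|\le1$ and $\sum_Cv=1$, we obtain
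$$
\Big|\Psi-\mathbb E_U\sum_C\mu(C)\bar\tau_C^2\Big|
\le\mathbb E_U\!\!\sum_{C:\,x_C\le\delta}\!\!\mu(C)+2\exp(-2d\sqrt\delta)+O(B^pd^62^{-k}). \tag{6}
$$

*Part 3: States of low density.* The function $t\mapsto t^{1-\zeta}$ is convex. Bounding it by its chord on $[A,B]$ shows that every density $q$ on $[0,1]$ with values in $[A,B]$ satisfies
$$
\int q^{1-\zeta}\le R_\zeta:=f_AA^{1-\zeta}+(1-f_A)B^{1-\zeta}.
$$
This applies to each response density averaged over the treatment. Integrating one coordinate at a time, starting from the last, bounds the same integral of any $p$-step density by $R_\zeta^p$. By convexity, the bound also holds for the density of $\mu$, which is a mixture of these.

Jensen's inequality within each cube gives
$$
\sum_{C:\,x_C\le\delta}\mu(C)\le(\delta B^p)^\zeta\sum_Cv\Big(\frac{\mu(C)}v\Big)^{1-\zeta}
\le(\delta B^p)^\zeta R_\zeta^p
=\delta^\zeta\{1-\pi_A+\pi_A\exp(\kappa\zeta)\}^p.
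$$

Apply (6) to two equivalent models and subtract, which removes $\Psi$. The resulting bound does not depend on $v$. As the partitions are refined, martingale convergence and dominated convergence give $\mathbb E_U\sum_C\mu(C)\bar\tau_C^2\to V_T$ in each model. Equation (1) completes the proof. ∎

**Proof of Theorem 5, upper bound on $\Delta_p$.** For $T=\lceil\exp(\alpha p)\rceil$, choose
$$
k=p^2,\qquad d=\Big\lfloor\frac T{p^4+p+1}\Big\rfloor-1,\qquad\delta=\frac{p^4}{d^2}.
$$
Proposition 10 applies for large $p$. We have $\delta=\exp(-2\alpha p+o(p))$, and the last two terms of the bound are $\exp(-\Omega(p^2))$. Hence, for every fixed $\zeta\ge1$,
$$
\liminf_{p\to\infty}-\tfrac1p\log\Delta_p(T)\ge2\alpha\zeta-\log\{1-\pi_A+\pi_A\exp(\kappa\zeta)\}. \tag{7}
$$

- In the first regime, use $\Delta_p(T)\le1$.
- In the second, take $\zeta=1$. The expression in braces equals $B$, so (7) gives $2\alpha-\log B$.
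- In the third, put $r=2\alpha/\kappa\in[f_A,1)$ and choose $\zeta$ with $\exp(\kappa\zeta)=\frac{r(1-\pi_A)}{(1-r)\pi_A}$. This ratio is at least $B/A$, so $\zeta\ge1$. The right side of (7) equals $\mathrm{kl}(r\|\pi_A)$.
- In the fourth, the right side of (7) is at least $(2\alpha-\kappa)\zeta$, which tends to infinity with $\zeta$.

These bounds match those of §A.3. ∎
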